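\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{\bf On Utility Maximization with Convex Portfolio Constraints under Multivariate Affine Volterra Models}
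\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Merton's problem for the utility $x^\gamma/\gamma$, $\gamma<1$, $\gamma\neq0$, in the time-inhomogeneous multivariate Volterra--Heston model with completely monotone, square integrable kernels. The portfolio weights lie in a closed convex set $C\ni0$ with closed coordinate projections, such as a polyhedron. A constraint that couples the assets destroys the affine structure of the associated backward stochastic differential equation (BSDE). We prove that the integrand of this BSDE is nevertheless bounded, component by component, by solutions of deterministic Riccati--Volterra equations whenever these exist. The bound is one-sided in general and two-sided for compact $C$. For nondegenerate models we give a necessary and sufficient condition for the optimal strategy to be bounded and deterministic. For such models and $0<\gamma<1$, the value is finite if and only if a Riccati--Volterra equation does not explode, provided that $C$ is a product of intervals, or that $C$ is compact and the mean reversion matrix is diagonal. No exponential moment is assumed. The case $C=\R^d$ strengthens a recent theorem of Gnabeyeu on fake stationary models.
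\end{abstract}

\section{Introduction}

The rough Heston model \cite{ER} and its Volterra generalization \cite{ALP} are neither Markovian nor, at the level of the variance, semimartingales. They remain tractable because they are affine. In portfolio choice, this has allowed the explicit solutions of Kraft \cite{Kraft} and of Kallsen and Muhle-Karbe \cite{KMK} to be carried over to the Volterra setting, by Han and Wong \cite{HW} for one asset and by Aichinger and Desmettre \cite{AD} for several.

Our starting point is the work of Gnabeyeu \cite{G} on multivariate fake stationary models, in which the volatility of volatility depends on time. For $0<\gamma<1$, \cite[Theorem 3.7]{G} expresses the optimal weights through the solution of a Riccati--Volterra equation, and \cite[Theorem 3.12]{G} does the same for exponential utility. These formulas concern an unconstrained investor. They are proved under the assumption that the integrated variance has an exponential moment of high order, and in the power case the competing strategies must be exponentially integrable as well. The extension to jumps by Dro and Gnabeyeu \cite{DG} keeps a moment assumption of the same kind.

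A ban on borrowing already takes the problem outside the affine class, since the best constrained allocation then depends on the ratios of the variances. General theory \cite{CK,HIM,Nutz} describes constrained optimizers through a dual problem or a BSDE, but it does not compute the integrand $Z$ of that BSDE, which determines the hedging demand. In Markovian factor models, Escobar-Anel, Kschonnek and Zagst \cite{EKZ1,EKZ2} give a sufficient condition for the constrained problem to stay affine, and they solve the one-asset Heston case. The closest result on $Z$ that we know in a Volterra model is due to Abi Jaber, Gutekunst, Herdegen and Hobson \cite{AGHH}. They identify its sign, by Malliavin calculus and regularization, in an unconstrained one-asset consumption problem.

\medskip
\noindent{\bf Main contributions.} Let the constraint set $C\ni0$ be closed and convex with closed coordinate projections, and let $\gamma<1$, $\gamma\ne0$. We attach a Riccati--Volterra equation to the smallest box (product of intervals) containing $C$, and call its solution $\psi$.
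\begin{itemize}
\item[(i)] \emph{Bounds beyond the affine case} (Theorem~\ref{thm:main}). If $\psi$ exists on $[0,T]$, which is always so for $\gamma<0$, there is a unique optimal strategy among all $C$-valued strategies. It is a variance-weighted projection involving $Z$, and $Z\le\psi$ for $\gamma>0$ while $Z\ge\psi$ for $\gamma<0$. For compact $C$, a second equation bounds $Z$ on the other side whenever it is solvable, which is always so for $\gamma>0$.
\item[(ii)] \emph{A sharp criterion for a finite value} (Theorem~\ref{thm:finite}). Let $0<\gamma<1$ and let the model be nondegenerate. If $C$ is a box, or if $C$ is compact and the mean reversion matrix is diagonal, the value is finite exactly when $\psi$ exists on $[0,T]$.
\item[(iii)] \emph{The exact range of the semi-closed form} (Theorem~\ref{thm:closed}). In a nondegenerate model, a bounded deterministic strategy is optimal with finite value if and only if $\psi$ exists and the explicit optimizer for the box lies in $C$ at almost every time.
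\end{itemize}
For $C=\R^d$ we obtain the strategy and the value of \cite[Theorem 3.7]{G} without the moment assumption, against all strategies, and also for $\gamma<0$. Theorem~\ref{thm:exp} removes the moment assumption from the value formula for exponential utility and allows bans on short sales.

The main tool is Proposition~\ref{prop:mono}: an increasing functional of the variance path has increasing conditional expectations and a martingale representation with nonnegative integrand. It holds for any weak solution in any filtration. The underlying idea is the branching property, as in the integral representations for superprocesses of Evans and Perkins \cite{EP}; see \cite{Zit} for the link between superprocesses and rough square-root processes.

\medskip
\noindent{\bf Organization of the Work.} Section~\ref{sec:model} describes the model. Section~\ref{sec:merton} states the results and Section~\ref{sec:ex} illustrates them. The proofs are in Section~\ref{sec:proofs}, except for three auxiliary lemmas proved in Appendix~\ref{app}.

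\medskip
\noindent{\bf Notations.} Inequalities between vectors are componentwise, $(e_i)$ is the canonical basis of $\R^d$, and $\N=\{0,1,\dots\}$. We write $\cE$ for the stochastic exponential, $*$ for convolution on $\R_+$, and
\[
(K\star f)(t):=\int_t^TK(s-t)f(s)\,ds .
\]
Riccati--Volterra equations are written in calendar time, so our $\psi(t)$ is the $\psi(T-t)$ of \cite{G}. The letter $c$ denotes constants that may change from line to line.

\section{Preliminaries: Multivariate inhomogeneous affine Volterra models}\label{sec:model}

\subsection{Formulation of the market model}

Fix $T>0$ and a filtered probability space satisfying the usual conditions, with a $2d$-dimensional Brownian motion $(B,B^\perp)$. Put $W^i=\rho_iB^i+\sqrt{1-\rho_i^2}\,B^{\perp,i}$, where $\rho_i\in[-1,1]$. Let $V$ be a continuous adapted $\R^d_+$-valued process such that
\begin{equation}\label{eq:V}
V_t=g_0(t)+\int_0^tK(t-s)\,(DV_s\,ds+dM_s),\qquad dM^i_t=\sigma_i(t)\sqrt{V^i_t}\,dW^i_t .
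\end{equation}
The following is in force throughout.

\begin{assumption}\label{ass:1}
$K=\diag(K_1,\dots,K_d)$, where each $K_i\in L^2_{\rm loc}(\R_+)$ is completely monotone on $(0,\infty)$ and not identically zero. The $\sigma_i\ge0$ are bounded Borel functions, $g_0$ is deterministic and continuous, and $D_{ij}\ge0$ for $i\ne j$.
\end{assumption}

The mean $m(t):=\E V_t$ is bounded (Lemma~\ref{lem:mart}) and solves $m=g_0+K*(Dm)$, so it is continuous. The next assumption is needed only for converse statements, and it is always invoked explicitly.

\begin{assumption}[Nondegeneracy]\label{ass:2}
For each $i$, $\sigma_i>0$ a.e.\ and $m_i>0$ on $[0,T]$.
\end{assumption}

Conditionally on $V_0$, the model of \cite{G} is \eqref{eq:V} with $D=-\diag(\lambda_i)$, $g_0=\varphi V_0+K*\mu$ and $\sigma_i=\nu_i\varsigma^i$, where $\varsigma$ is the stabilizer. It is nondegenerate, for instance, when $\varphi\equiv1$, $\mu\ge0$ and all $V_0^i,\nu_i$ are positive.

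The short rate $r$ is deterministic and integrable. For a fixed $\theta\in\R^d$, the stocks satisfy
\[
dS^i_t/S^i_t=r(t)\,dt+dR^i_t,\qquad dR^i_t=\theta_iV^i_t\,dt+\sqrt{V^i_t}\,dB^i_t .
\]
We also use the adjusted forward process $g_t(s):=g_0(s)+\int_0^tK(s-u)(DV_u\,du+dM_u)$, $s\ge t$.

\subsection{Resolvents and Riccati--Volterra equations}

We use two facts from \cite[Theorems 5.3.1 and 5.5.4]{GLS}. First, for $\lambda\ge0$ the solution $K_i^\lambda$ of $K_i^\lambda+\lambda K_i*K_i^\lambda=K_i$ is completely monotone. Hence it is nonincreasing, $0<K_i^\lambda\le K_i$, and
\begin{equation}\label{eq:shift}
\chi=K\star f\quad\Longrightarrow\quad\chi=K^\lambda\star(f+\lambda\chi).
\end{equation}
Second, $K_i*L_i=1$ on $(0,\infty)$ for a measure $L_i=\beta_i\delta_0+\ell_i(t)dt$, where $\beta_i\ge0$ and $\ell_i\in L^1_{\rm loc}(\R_+)$ is completely monotone.

A \emph{generator} is a Borel map $q(t,z)=(q_i(t,z_i))_{i\le d}$ with $q(\cdot,0)$ bounded, which is Lipschitz in $z$ on bounded sets, uniformly in $t$. Its Riccati--Volterra equation is
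\begin{equation}\label{eq:RV}
\chi=K\star\big(D^\top\chi+q(\cdot,\chi)\big).
\end{equation}
The usual contraction argument \cite[Chapter 12]{GLS} gives a unique maximal continuous solution. Either it is defined on $[0,T]$, and we call the equation \emph{solvable}, or it is defined and unbounded on $(t_*,T]$ for some $t_*\in[0,T)$, and we say that it \emph{explodes at} $t_*$. The length of the interval of local existence can be chosen independently of the terminal date in $(0,T]$. By Gronwall's lemma, solvability and the solution are stable under uniformly small perturbations of $q$.

\begin{Lemma}\label{lem:det}
Let $q$ be a generator and $F(t,z)=D^\top z+q(t,z)$.
\begin{enumerate}
\item[(a)] Let $\chi=K\star f$ and $\chi'=K\star f'$ on $[t_0,T]$, with $f,f'$ bounded. If $f\le F(\cdot,\chi)$ and $f'\ge F(\cdot,\chi')$, then $\chi\le\chi'$.
\item[(b)] If $q_i(t,0)\le0$ and $q_i(t,z)\ge-c+b_i(t)z$ with $b_i$ bounded, then \eqref{eq:RV} is solvable. The solution is nonpositive, and its bound depends on $q$ only through $c$ and $b$.
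\item[(c)] If $-c\le q_i(t,z)\le c(1+z^2)$ and $\chi$ explodes at $t_*$, then $\sum_i\int_t^Tq_i(s,\chi_i(s))\,ds\to+\infty$ as $t\downarrow t_*$.
\end{enumerate}
\end{Lemma}

\section{Merton's portfolio problem: Utility maximization under constraints}\label{sec:merton}

\noindent$\rhd$ \emph{Problem formulation.} Throughout, $C\subset\R^d$ is closed and convex, $0\in C$, and the projection of $C$ on every coordinate subspace is closed. The last condition holds for compact sets and for polyhedra. It is imposed because some variances may vanish; compare \cite{CS}. Let $C_i$ be the projection of $C$ on the $i$-th axis and $\widehat C:=C_1\times\dots\times C_d$. We call $C$ a \emph{box} if $C=\widehat C$.

The set $\cA$ consists of \emph{all} progressively measurable $C$-valued processes $\pi$ with
\[
\|\pi\|^2:=\sum_i\int_0^T(\pi^i_t)^2V^i_t\,dt<\infty\quad\text{a.s.}
\]
We identify $\pi$ and $\pi'$ when $\|\pi-\pi'\|=0$. Likewise, statements about an integrand $Z^i$ of $M^i$ are meant $dt\otimes d\P$-a.e.\ on $\{\sigma_iV^i>0\}$.

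\subsection{Optimal strategy for the power utility maximization problem}

Let $U(x)=x^\gamma/\gamma$ with $\gamma<1$, $\gamma\ne0$. The weights $\pi\in\cA$ turn a capital $x_0>0$ into $\bar xX^\pi_T$, where $\bar x:=x_0e^{\int_0^Tr}$ and $X^\pi:=\cE(\int\pi\cdot dR)$. The value is
\[
\cV:=\sup_{\pi\in\cA}\E\,U(\bar xX^\pi_T).
\]
For $p,z\in\R$ set
\begin{equation}\label{eq:h}
a_i(t,z):=\frac{\theta_i+\rho_i\sigma_i(t)z}{1-\gamma},\qquad
h_i(t,p,z):=\gamma(1-\gamma)\Big(p\,a_i(t,z)-\frac{p^2}2\Big)+\frac{\sigma_i(t)^2z^2}2 .
\end{equation}
For vectors we write $h(t,p,z)=(h_i(t,p_i,z_i))_i$. Define
\[
\underline G_i(t,z):=\inf_{p\in C_i}h_i(t,p,z),\qquad \overline G_i(t,z):=\sup_{p\in C_i}h_i(t,p,z).
\]
Then $\underline G$ is a generator if $\gamma<0$ or $C$ is compact, and $\overline G$ is a generator if $\gamma>0$ or $C$ is compact. In these cases $\underline\psi$ and $\overline\psi$ denote the corresponding solutions of \eqref{eq:RV}. Put $(G,\psi):=(\overline G,\overline\psi)$ if $\gamma>0$ and $(G,\psi):=(\underline G,\underline\psi)$ if $\gamma<0$. For both signs,
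\begin{equation}\label{eq:Ric}
\begin{aligned}
\psi&=K\star\big(D^\top\psi+G(\cdot,\psi)\big),\\
G_i(t,z)&=\frac{\gamma(1-\gamma)}2\Big(a_i(t,z)^2-\operatorname{dist}\big(a_i(t,z),C_i\big)^2\Big)+\frac{\sigma_i(t)^2z^2}2 .
\end{aligned}
\end{equation}
For $C=\R^d$ this is the equation of \cite[Theorem 3.7]{G}. Wherever $\psi$ is defined, we set
\[
\widehat\pi_i(t):=\Proj_{C_i}a_i(t,\psi_i(t)),\qquad\text{so that}\qquad G(t,\psi(t))=h(t,\widehat\pi(t),\psi(t)).
\]

\subsubsection{The general constraint case}

\begin{Theorem}[Finiteness of the value]\label{thm:finite}\leavevmode
\begin{enumerate}
\item[(a)] If $\gamma<0$ or $C$ is compact, then $\underline\psi$ exists on $[0,T]$. In particular, \eqref{eq:Ric} is solvable for $\gamma<0$. Whenever \eqref{eq:Ric} is solvable,
\begin{equation}\label{eq:bound}
\cV\le U(\bar x)\exp\Big(\int_0^T\big(D^\top\psi(s)+G(s,\psi(s))\big)\cdot g_0(s)\,ds\Big)<\infty .
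\end{equation}
\item[(b)] Let $0<\gamma<1$ and let Assumption~\ref{ass:2} hold. Suppose that $C$ is a box, or that $C$ is compact and $D$ is diagonal. Then $\cV<\infty$ if and only if \eqref{eq:Ric} is solvable.
\item[(c)] Let $0<\gamma<1$, let Assumption~\ref{ass:2} hold and let $D$ be diagonal. If $\psi$ explodes at some $t_*>0$, then $\cV=\infty$, with no further condition on $C$.
\end{enumerate}
\end{Theorem}

Part (b) includes the critical case $t_*=0$. The link between explosion and infinite moments goes back, for the rough Heston model, to Gerhold, Gerstenecker and Pinter \cite{GGP}.

The optimal strategy is governed by the BSDE
\begin{equation}\label{eq:BSDE}
Y_t=\int_t^TH(s,V_s,Z_s)\,ds-\int_t^TZ_s\cdot dM_s,\qquad H(t,v,z):=\gamma\max_{p\in C}\frac{v\cdot h(t,p,z)}\gamma .
\end{equation}
A solution consists of a continuous adapted $Y$, with $Y_0$ deterministic, and a progressively measurable $M$-integrable $Z$. If $C$ is a box, then $H(t,v,z)=v\cdot G(t,z)$. In general $H$ is not linear in $v$.

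\begin{Theorem}[Optimal strategy and deterministic bounds]\label{thm:main}
Assume $\cV<\infty$, which holds in particular if \eqref{eq:Ric} is solvable.
\begin{enumerate}
\item[(a)] There is a unique optimal strategy $\pi^*\in\cA$. There is a solution $(Y,Z)$ of \eqref{eq:BSDE} such that $(X^{\pi^*})^\gamma e^Y$ is a martingale, $\cV=U(\bar x)e^{Y_0}$, and
\begin{equation}\label{eq:proj}
\pi^*_t\in\argmin_{p\in C}\ \sum_iV^i_t\big(p_i-a_i(t,Z^i_t)\big)^2\qquad dt\otimes d\P\text{-a.e.}
\end{equation}
\item[(b)] This solution satisfies
\begin{equation}\label{eq:sandwich}
\underline\psi_i(t)\le Z^i_t\le\overline\psi_i(t),\qquad i=1,\dots,d,
\end{equation}
in the following sense. The lower bound holds if $\gamma<0$ or $C$ is compact. The upper bound holds if $\gamma>0$ or $C$ is compact, provided that $\overline\psi$ exists on $[0,T]$.
\item[(c)] If $C$ is compact and $\overline\psi$ exists on $[0,T]$, then $(Y,Z)$ is the only solution of \eqref{eq:BSDE} with bounded $Z$.
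\end{enumerate}
\end{Theorem}

Part (a) is in substance a case of the general semimartingale theory \cite{Nutz}, where the BSDE may contain an additional orthogonal martingale. We prove it together with the new parts (b) and (c).

\begin{Corollary}\label{cor}
Let $0<\gamma<1$, let $C$ be compact and $D$ diagonal, and let Assumption~\ref{ass:2} hold. The following are equivalent: $\cV<\infty$; equation \eqref{eq:Ric} is solvable; the BSDE \eqref{eq:BSDE} has a solution with bounded $Z$. That solution is then unique and satisfies both bounds in \eqref{eq:sandwich}.
\end{Corollary}

\subsubsection{The semi-closed form and its exact range}

\begin{Theorem}\label{thm:closed}
Consider the following statements.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:Ric} is solvable and $\widehat\pi(t)\in C$ for a.e.\ $t$.
\item[(ii)] $\cV<\infty$ and some bounded deterministic strategy in $\cA$ is optimal.
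\end{enumerate}
If (i) holds, then so does (ii), with $\pi^*=\widehat\pi$, $Z=\psi$ and equality in \eqref{eq:bound}. Under Assumption~\ref{ass:2}, (ii) implies (i).
\end{Theorem}

For $C=\R^d$, solvability of \eqref{eq:Ric} alone therefore makes $\pi^{*,i}_t=(\theta_i+\rho_i\sigma_i(t)\psi_i(t))/(1-\gamma)$ the unique optimal strategy in $\cA$.

\medskip
\noindent{\bf Remark.} Two cases with $0<\gamma<1$ and $C$ not a box are not decided by Theorem~\ref{thm:finite}: explosion with $D$ not diagonal, and explosion exactly at $t_*=0$ with $C$ unbounded. Theorem~\ref{thm:main} still applies to them if the value is finite.

\subsection{Optimal strategy for the exponential utility maximization problem}

In this subsection $U(x)=-e^{-\gamma x}/\gamma$ with $\gamma>0$, and $C$ is a box whose factors are $\R$, $\R_+$, $\R_-$ or $\{0\}$. If $\pi_t$ is the vector of amounts held in the stocks, put $p_t=\gamma e^{\int_t^Tr}\pi_t$ and $I^p=\int p\cdot dR$. The terminal wealth is $\bar x+I^p_T/\gamma$.

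Let $\cA_{\rm ui}$ be the set of $p\in\cA$ for which the variables $e^{-I^p_\tau}$, $\tau\le T$ a stopping time, are uniformly integrable. Let $\cA_{\rm b}\subset\cA_{\rm ui}$ be the set of $p\in\cA$ with $\E\|p\|^2<\infty$ and $I^p$ bounded below by a constant. For $C=\R^d$, the admissible class of \cite{G} lies between these two. Set
\[
h^e_i(t,p,z):=\frac{p^2}2-p\big(\theta_i+\rho_i\sigma_i(t)z\big)+\frac{\sigma_i(t)^2z^2}2,\qquad G^e_i(t,z):=\min_{p\in C_i}h_i^e(t,p,z).
\]

\begin{Theorem}\label{thm:exp}
Equation \eqref{eq:RV} with generator $G^e$ has a solution $\psi^e$ on $[0,T]$. Over any class between $\cA_{\rm b}$ and $\cA_{\rm ui}$, the supremum of the expected utility is
\[
U(\bar x)\exp\Big(\int_0^T\big(D^\top\psi^e(s)+G^e(s,\psi^e(s))\big)\cdot g_0(s)\,ds\Big).
\]
This is the expected utility of $p^*_i(t)=\Proj_{C_i}(\theta_i+\rho_i\sigma_i(t)\psi^e_i(t))$, whose terminal utility is an $L^1$-limit of terminal utilities from $\cA_{\rm b}$.
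\end{Theorem}

Without a moment assumption, we do not claim that $p^*$ itself belongs to $\cA_{\rm ui}$.

\section{Illustrations}\label{sec:ex}

\noindent{\bf No borrowing and no short sales.} Let $C=\{p\ge0:\sum_ip_i\le1\}$ in a nondegenerate model with $D$ diagonal, such as the fake stationary rough Heston model. For $0<\gamma<1$, the value is finite exactly when $d$ scalar equations, with $C_i=[0,1]$, are solvable. If $\sum_i\min(1,\theta_i^+/(1-\gamma))>1$, then $\widehat\pi(t)\notin C$ near $T$, because $\psi(T)=0$. By Theorem~\ref{thm:closed}, the optimal weights are then random whenever the value is finite.

They still obey an explicit bound. If $\gamma<0$ and $\rho_i\le0$, then for every horizon
\[
\pi^{*,i}_t\le\widehat\pi_i(t)\quad\text{a.e.\ on }\{V^i>0\}.
\]
Indeed, lowering a coordinate towards $0$ does not leave $C$, so \eqref{eq:proj} gives $\pi^{*,i}_t\le\Proj_{[0,1]}a_i(t,Z^i_t)$. Moreover $a_i(t,Z^i_t)\le a_i(t,\psi_i(t))$ by \eqref{eq:sandwich}.

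\medskip
\noindent{\bf Correlated stocks.} Suppose that the traded stocks have excess returns $A\,dR$ for an $n\times d$ matrix $A$, so that their covariance is $A\diag(V)A^\top$. Weights $w$ in a polyhedron $C'\ni0$ correspond to $\pi=A^\top w$ in the polyhedron $C=A^\top C'$. The results on power utility therefore cover such factor models, including the double rough Heston model ($n=1$, $d=2$).

\medskip
\noindent{\bf The gain without constraints.} Take $d=1$, $K\equiv1$, $D=-\lambda$, $\rho=0$, $\gamma=1/2$, and constants $\sigma,\theta>0$. Then \eqref{eq:Ric} reads $-\psi'=\theta^2/2-\lambda\psi+\sigma^2\psi^2/2$, which is solvable for every $T$ if $\lambda\ge\sigma\theta$. In contrast, \cite[Assumption 3.1]{G} implies $\E\exp(12\theta^2\int_0^TV_sds)<\infty$. For the Cox--Ingersoll--Ross process this fails for large $T$ as soon as $\lambda<\sqrt{24}\,\sigma\theta$.

\section{Proofs of the main results}\label{sec:proofs}

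\subsection{Preliminaries}

Until Section~\ref{sec:pfexp}, $U$ is the power utility. Write $J(\pi)=\E(X^\pi_T)^\gamma$ and $\cV=U(\bar x)J^*$. Thus $J^*$ is the supremum of $J$ if $\gamma>0$ and its infimum if $\gamma<0$. Put
\[
N^{\pi,Z}:=\gamma\sum_i\int\pi^i\sqrt{V^i}\,dB^i+\int Z\cdot dM .
\]
Taking logarithms and using \eqref{eq:h}, one checks that
\begin{equation}\label{eq:basic}
(X^\pi_t)^\gamma\exp\Big(\int_0^tZ\cdot dM-\int_0^th(s,\pi_s,Z_s)\cdot V_s\,ds\Big)=\cE(N^{\pi,Z})_t .
\end{equation}
Since $C$ is convex, a convex combination of processes $X^\pi$, $\pi\in\cA$, is again of this form.

The first lemma follows the method of \cite[Lemma 7.3]{ALP}.

\begin{Lemma}\label{lem:mart}
If $\pi$ and $Z$ are bounded, then $\cE(N^{\pi,Z})$ is a martingale. The measure $\Q$ with this density satisfies $\sup_t\E^\Q|V_t|^2<\infty$.
\end{Lemma}

\begin{proof}
Let $\tau_n=\inf\{t:\int_0^t|V|^2\ge n\}\wedge T$, and let $\Q_n$ have density $\cE(N^{\pi,Z})_{\tau_n}$. Under $\Q_n$, the process $M^i$ has drift $\sigma_i(\gamma\rho_i\pi^i+\sigma_iZ^i)V^i$ up to $\tau_n$. By \eqref{eq:V}, the Cauchy--Schwarz inequality and It\^o's isometry, the integrable function $u(t)=\E^{\Q_n}[|V_t|^2\one_{t<\tau_n}]$ satisfies $u\le c+c|K|^2*u$, with $c$ independent of $n$. Gronwall's lemma for convolutions bounds $u$ uniformly in $n$. Hence $n\Q_n(\tau_n<T)\le\int_0^Tu\le c$, and $\E\,\cE(N^{\pi,Z})_T\ge\Q_n(\tau_n=T)\to1$. The moment bound follows from Fatou's lemma.
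\end{proof}

If $\pi$ and $Z$ are bounded and deterministic, we call $\Q$ an \emph{affine tilt}. Under such a measure, \eqref{eq:V} holds with $M$ replaced by its $\Q$-martingale part $M^\Q$, and with $D$ replaced by a matrix $D(t)$ that differs from $D$ by a bounded deterministic diagonal matrix. The process $g_t(s)$ is unchanged.

A \emph{pair} on $[t_0,T]$ consists of bounded Borel functions $\chi,q$ of time with $\chi=K\star f$, where $f:=D^\top\chi+q$. We extend $\chi$ by zero before $t_0$, and put $Y^\chi_t:=\int_t^Tf(s)\cdot g_t(s)\,ds$ for $t\in[t_0,T]$. The next lemma adapts \cite[Section 4]{ALP}.

\begin{Lemma}\label{lem:affine}
Let $(\chi,q)$ be a pair and $j_i:=-\ell_i'\ge0$. For $t\in[t_0,T]$,
\begin{align}
Y^\chi_t&=\int_t^Tq\cdot V\,ds-\int_t^T\chi\cdot dM,\label{eq:Y1}\\
Y^\chi_t&=y^\chi(t)+\sum_i\Big(\beta_i\chi_i(t)V^i_t+\int_0^tV^i_u\int_t^T\chi_i(s)j_i(s-u)\,ds\,du\Big),\label{eq:Y2}
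\end{align}
where $y^\chi(t)$ is deterministic and $\int_0^t\int_t^Tj_i(s-u)\,ds\,du<\infty$. The same holds under an affine tilt, with $D(\cdot)$ and $M^\Q$ in place of $D$ and $M$.
\end{Lemma}

We use the continuous version of $Y^\chi$ given by \eqref{eq:Y1}. It satisfies $\E Y^\chi_t=\int_t^Tq\cdot m\,ds$. With \eqref{eq:basic} it yields, for $t_0\le s\le t\le T$,
\begin{equation}\label{eq:key}
\Big(\frac{X^\pi_t}{X^\pi_s}\Big)^\gamma e^{Y^\chi_t-Y^\chi_s}=\frac{\cE(N^{\pi,\chi})_t}{\cE(N^{\pi,\chi})_s}\exp\Big(\int_s^t\big(h(\cdot,\pi,\chi)-q\big)\cdot V\,du\Big).
\end{equation}
In particular, if $\pi$ is bounded and deterministic and $q=h(\cdot,\pi,\chi)$ on $[t,T]$, then
\begin{equation}\label{eq:detval}
\E\big[(X^\pi_T/X^\pi_t)^\gamma\mid\cF_t\big]=e^{Y^\chi_t}.
\end{equation}

\begin{Lemma}[Optimality criterion]\label{lem:ver}
Let $\pi^*\in\cA$. Suppose that $(X^{\pi^*}_T)^\gamma=e^{y}\cE(N^{\pi^*,Z})_T$, where $y\in\R$ and $\cE(N^{\pi^*,Z})$ is a martingale. Then $\pi^*$ is optimal if and only if \eqref{eq:proj} holds, that is, if and only if for every $p\in C$
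\begin{equation}\label{eq:foc}
b^p_t:=(1-\gamma)\sum_iV^i_t\,(p_i-\pi^{*,i}_t)\big(a_i(t,Z^i_t)-\pi^{*,i}_t\big)\le0\qquad dt\otimes d\P\text{-a.e.}
\end{equation}
\end{Lemma}

\begin{proof}
Condition \eqref{eq:foc} is the variational inequality for \eqref{eq:proj}, and it suffices to check it on a countable dense subset of $C$. Let $\Q$ have density $\cE(N^{\pi^*,Z})_T$. For $\pi\in\cA$ put $\varrho=X^\pi/X^{\pi^*}$. Then $\E U(X^\pi_T)=e^y\E^\Q U(\varrho_T)$. By It\^o's formula and Girsanov's theorem,
\[
\varrho=\cE(\Xi)\exp\Big(\int b^{\pi_t}_t\,dt\Big),
\]
where $\Xi$ is a continuous $\Q$-local martingale with $\langle\Xi\rangle_T=\|\pi-\pi^*\|^2$. If \eqref{eq:foc} holds, then $\E^\Q\varrho_T\le1$, and Jensen's inequality shows that $\pi^*$ is optimal.

Conversely, let $\pi^*$ be optimal. Then $\E^\Q[U(1+\delta(\varrho_T-1))-U(1)]/\delta\le0$ for $0<\delta\le1/2$. These quotients are bounded below and increase to $\varrho_T-1$ as $\delta\downarrow0$. Hence $\E^\Q\varrho_T\le1$ for every $\pi\in\cA$. Take $\pi=p$ on $\{b^p>0\}\cap[0,\tau]$ and $\pi=\pi^*$ elsewhere, where the stopping time $\tau$ keeps $\langle\Xi\rangle$ bounded. Then $\E^\Q\cE(\Xi)_T=1$, which forces $\int_0^\tau(b^p_t)^+dt=0$. Let $\tau\uparrow T$.
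\end{proof}

\subsection{Increasing functionals of the variance}

Let $\cI_t$ be the closure, for convergence in probability, of the set of variables $\Phi(V|_{[0,t]})$, where $\Phi:C([0,t],\R^d_+)\to\R$ is continuous and nondecreasing for the pointwise order. This class increases with $t$ and is the same under equivalent measures. The elements of $\cI_0$ are constants. Each of $\cI_t$ and $-\cI_t$ is stable under maxima, minima and products of nonnegative elements.

\begin{Proposition}\label{prop:mono}
Let $\Q$ be an affine tilt and $t\le t'\le T$, and fix a sign $\pm$. Let $\xi\in\pm\cI_{t'}$ be nonnegative with $\E^\Q[\xi|\cF_t]<\infty$ a.s. Then $\E^\Q[\xi|\cF_t]\in\pm\cI_t$, and there is an integrand $\eta$ with $\pm\eta\ge0$ such that
\[
\E^\Q[\xi|\cF_s]=\E^\Q[\xi|\cF_t]+\int_t^s\eta\cdot dM^\Q,\qquad s\in[t,t'].
\]
\end{Proposition}

\begin{proof}
We may assume $t'=T$. Fix bounded Borel functions $f_1,\dots,f_n:[0,T]\to\R^d_+$. For $u\in\N^n$ put $f^u=\sum_ku_kf_k$, and write $x^u=\prod_kx_k^{u_k}$. By Lemma~\ref{lem:det}(b), applied to $-\phi^u$, the equation
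\begin{equation}\label{eq:phi}
\phi^u_i=K_i\star\Big(f^u_i+(D(\cdot)^\top\phi^u)_i-\tfrac12\sigma_i^2(\phi_i^u)^2\Big),\qquad i=1,\dots,d,
\end{equation}
has a nonnegative solution on $[0,T]$.

\smallskip
\noindent{\sc Step 1} (\emph{Infinite divisibility}). This step uses a classical device from the theory of branching processes; see \cite{Li}. A \emph{moment sequence} is a map $u\mapsto\E\zeta^u$, where $\zeta$ is a random vector in $[0,1]^n$. Let $\cB$ be the set of $b:\N^n\to\R_+$ such that $e^{-\alpha b}$ is a moment sequence for every $\alpha\ge0$.

The set $\cB$ contains the maps $u\mapsto u_k$. It is a convex cone, as one sees by multiplying independent vectors componentwise. It is closed under pointwise limits, since $[0,1]^n$ is compact. By the Hahn--Banach theorem, it is therefore stable under pointwise convergent integrals against positive measures. Finally, $b\in\cB$ implies $1-e^{-b}\in\cB$: take the product of a Poisson number of independent copies of a vector with moments $e^{-b}$.

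We claim that
\begin{equation}\label{eq:Bern}
\big(u\mapsto\phi^u_i(s)\big)\in\cB\qquad\text{for all $i$ and $s$.}
\end{equation}
In \eqref{eq:phi}, replace $x^2/2$ by $(e^{-\varepsilon x}-1+\varepsilon x)/\varepsilon^2\ge0$. By Lemma~\ref{lem:det}(b), the solutions $\phi^{u,\varepsilon}$ are nonnegative and bounded uniformly in $\varepsilon$. By Gronwall's lemma they converge to $\phi^u$ as $\varepsilon\downarrow0$. By \eqref{eq:shift}, $\phi=\phi^{u,\varepsilon}$ solves
\[
\phi_i=K^\lambda_i\star\Big(f^u_i+\big(\lambda-\varepsilon^{-1}\sigma_i^2\big)\phi_i+(D(\cdot)^\top\phi)_i+\varepsilon^{-2}\sigma_i^2\big(1-e^{-\varepsilon\phi_i}\big)\Big).
\]
Choose $\lambda$, independently of $u$, so large that the linear part has nonnegative coefficients. The integrand is globally Lipschitz in $\phi\in\R^d_+$, so the Picard iterates started from $0$ converge to $\phi^{u,\varepsilon}$. By the stability properties above, every iterate satisfies \eqref{eq:Bern}. The claim follows by taking the two limits.

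\smallskip
\noindent{\sc Step 2} (\emph{Polynomials: the sign of the integrand}). Put $x_k=\exp(-\int_0^Tf_k\cdot V)$. Let $\xi=\Pi(x)$, where $\Pi(x)=\sum_uc_ux^u$ is a polynomial which is nonincreasing in each variable on $[0,1]^n$. Apply Lemma~\ref{lem:affine} under $\Q$ with $\chi=-\phi^u$ and $q_i=-f^u_i+\sigma_i^2\chi_i^2/2$. It gives
\[
E^u_s:=\exp\Big(-\int_0^sf^u\cdot V+Y^{-\phi^u}_s\Big)=E^u_0\,\cE\Big(-\int\phi^u\cdot dM^\Q\Big)_s .
\]
The product of $E^u$ and the density process of $\Q$ is a $\P$-martingale by Lemma~\ref{lem:mart}. Hence $E^u_s=\E^\Q[x^u|\cF_s]$, and $\E^\Q[\xi|\cF_s]=\sum_uc_uE^u_s$ has the integrand
\[
\eta^i_s=-\sum_uc_u\phi^u_i(s)E^u_s .
\]
By \eqref{eq:Bern}, $u\mapsto e^{-\alpha\phi^u_i(s)}$ is the moment sequence of some $\zeta$. Since $\Pi(\zeta x)\ge\Pi(x)$, integration in $\zeta$ gives $\sum_uc_u(e^{-\alpha\phi^u_i(s)}-1)x^u\ge0$. Condition on $\cF_s$, divide by $\alpha$ and let $\alpha\downarrow0$. This gives $\eta^i_s\ge0$.

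\smallskip
\noindent{\sc Step 3} (\emph{Polynomials: dependence on the past}). By \eqref{eq:Y2}, $E^u_t=\exp(y(u)-b_v(u))$ at $v=V|_{[0,t]}$, where $y(u)$ is deterministic and
\[
b_v(u)=\int_0^tf^u\cdot v+\sum_i\Big(\beta_i\phi^u_i(t)v^i_t+\int_0^tv^i_\tau\int_t^T\phi^u_i(s)j_i(s-\tau)\,ds\,d\tau\Big).
\]
This expression is linear and continuous in $v$, and $b_v\in\cB$ for $v\ge0$ by Step 1. Put $\Psi(v)=\sum_uc_ue^{y(u)-b_v(u)}$. Let $\mathcal S$ be the set of continuous paths $v\ge0$ for which $e^{y-b_v}$ is a moment sequence. Then $V|_{[0,t]}\in\mathcal S$ a.s., because $(E^u_t)_u$ are the moments of the conditional law of $x$. Also $|\Psi|\le\max_{[0,1]^n}|\Pi|$ on $\mathcal S$.

Let $v\in\mathcal S$ and $w\ge0$. Take independent vectors $\zeta'$ and $\zeta$ with moments $e^{y-b_v}$ and $e^{-b_w}$. Their product shows that $v+w\in\mathcal S$ and
\[
\Psi(v+w)=\E\,\Pi(\zeta\zeta')\ge\E\,\Pi(\zeta')=\Psi(v).
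\]
The functionals $\Psi_k(v)=\sup_{w\in\mathcal S}\{\Psi(w)-k\|(w-v)^+\|_\infty\}$ are Lipschitz and nondecreasing on all paths. For $v,w\in\mathcal S$ we have $\Psi_k(v)\ge\Psi(v)$ and $\Psi(w)\le\Psi(v+(w-v)^+)$. As $\Psi$ is continuous and bounded on $\mathcal S$, it follows that $\Psi_k\to\Psi$ on $\mathcal S$. Thus $\E^\Q[\xi|\cF_t]=\Psi(V|_{[0,t]})\in\cI_t$.

\smallskip
\noindent{\sc Step 4} (\emph{Approximation}). Let $\Phi$ be bounded, continuous and nondecreasing. Let $V^{(k)}$ be the piecewise linear path on a grid of mesh $T/k$ whose value at each node is the average of $V$ over an adjacent cell, capped at $k$. Then $\Phi(V^{(k)})\to\Phi(V)$. Moreover, $\Phi(V^{(k)})$ is a continuous nonincreasing function on $[0,1]^n$ of a vector $x$ as in Step 2. The Bernstein polynomials of this function are nonincreasing in each variable and converge uniformly. So every bounded element of $\cI_T$ is an $L^1(\Q)$-limit of variables covered by Steps 2 and 3.

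Both conclusions pass from $\xi_k$ to $\xi$ whenever $\E^\Q[|\xi-\xi_k|\mid\cF_t]\to0$ in probability. Indeed, Doob's inequality, applied conditionally on $\cF_t$, shows that the continuous martingales converge uniformly on $[t,T]$ in probability. The brackets of their differences then tend to zero in probability. Hence the integrands converge, and their sign is preserved. This settles bounded $\xi\in\cI_T$, and bounded $\xi\in-\cI_T$ follows by a change of sign. In general, take $\xi_k=\xi\wedge k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

(a) We have $\underline G_i(t,0)\le h_i(t,0,0)=0$. If $C$ is compact, $\underline G_i$ is bounded below. If $\gamma<0$, then $|\gamma|/(1-\gamma)<1$ gives $\underline G_i(t,z)\ge\frac\gamma{1-\gamma}(\theta_i^2/2+\theta_i\rho_i\sigma_i(t)z)$. In both cases Lemma~\ref{lem:det}(b) applies.

Now let \eqref{eq:Ric} be solvable. By \eqref{eq:key}, $(X^{\widehat\pi}_T)^\gamma=e^{Y^\psi_0}\cE(N^{\widehat\pi,\psi})_T$, and this exponential is a martingale by Lemma~\ref{lem:mart}. For $(\pi^*,Z)=(\widehat\pi,\psi)$ and $p\in\widehat C$, every term of \eqref{eq:foc} is nonpositive. By Lemma~\ref{lem:ver}, $\widehat\pi$ is optimal for the constraint $\widehat C\supset C$, with value $U(\bar x)e^{Y^\psi_0}$. This proves \eqref{eq:bound}.

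\smallskip
(b) Suppose that $\psi$ explodes at $t_*$. We must show that $J^*=\infty$. Note that $G_i(t,z)\ge\sigma_i(t)^2z^2/2\ge0$ and $\min_{i,t}m_i(t)>0$. If $C$ is a box, then \eqref{eq:detval}, Jensen's inequality and Lemma~\ref{lem:det}(c) give
\[
J(\widehat\pi\one_{[t,T]})=\E e^{Y^\psi_t}\ge\exp\int_t^TG(s,\psi(s))\cdot m(s)\,ds\longrightarrow\infty\qquad(t\downarrow t_*).
\]

Let $C$ be compact and $D$ diagonal. Then \eqref{eq:Ric} decouples, and some component $\psi_i$ explodes at $t_*$. Choose a Borel map $\pi:(t_*,T]\to C$ with $\pi_i=\widehat\pi_i$, for instance with values in a segment of $C$ that projects onto $C_i$. Fix $t>t_*$. The process $X^{\pi\one_{[t,T]}}$ is the product of the process generated by the $i$-th coordinate and the process $X'$ generated by the others. Apply \eqref{eq:key} to the first factor, with the pair $\chi=\psi_ie_i$, $q=G_i(\cdot,\psi_i)e_i$ on $[t,T]$. For the resulting affine tilt $\Q$,
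\[
J(\pi\one_{[t,T]})=\E^\Q\big[e^{Y^\chi_t}(X'_T)^\gamma\big]\ge\exp\Big(\int_t^TG_i(s,\psi_i(s))m_i(s)\,ds+\gamma\,\E^\Q\log X'_T\Big),
\]
where we used $\Q=\P$ on $\cF_t$. For $k\ne i$, the processes $B^k$ and $W^k$ remain Brownian motions under $\Q$, and $\E^\Q V^k=m_k$ because $D$ is diagonal. Since $C$ is bounded, $\E^\Q\log X'_T$ is bounded uniformly in $t$. Lemma~\ref{lem:det}(c) again gives $J^*=\infty$.

\smallskip
(c) Let $\psi_i$ explode at $t_*>0$, and suppose $\cV<\infty$. By (b), the equation for the compact set $C\cap\{|p|\le n\}$ is solvable. Denote the $i$-th components of its generator and solution by $G^n$ and $\psi^n$, and put $y_n(t)=\int_t^TG^n(s,\psi^n(s))\,ds$. Lemma~\ref{lem:det}(a) gives $\psi^n\ge0$. Then \eqref{eq:shift}, with $\lambda=|D_{ii}|$, gives $\psi^n\ge\kappa y_n$, where $\kappa=K^\lambda_i(T)>0$. Hence $-y_n'\ge\kappa^2\sigma_i^2y_n^2/2$. Integrating $(1/y_n)'$ over $[0,t_*]$ when $y_n(t_*)>0$, we obtain
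\[
y_n(t_*)\le2\Big(\kappa^2\int_0^{t_*}\sigma_i^2\Big)^{-1}.
\]
Fix $t>t_*$. On $[t,T]$, $\widehat\pi_i$ stays in a compact subinterval of $C_i$. By convexity, this interval lies in the projection of $C\cap\{|p|\le n\}$ for large $n$. Uniqueness then gives $\psi^n=\psi_i$ on $[t,T]$. So $\int_t^TG_i(s,\psi_i(s))\,ds$ stays bounded as $t\downarrow t_*$, contradicting Lemma~\ref{lem:det}(c). \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

We have $0<J^*<\infty$; for $\gamma<0$, positivity follows from \eqref{eq:bound}. We first record a short-time estimate. For each $A>0$ there is $\Delta>0$ such that
\begin{equation}\label{eq:short}
\E\Big[\exp\Big(A\int_s^t\sum_iV^i\Big)\,\Big|\,\cF_s\Big]<\infty\quad\text{a.s., whenever }0\le t-s\le\Delta .
\end{equation}
Indeed, solve \eqref{eq:RV} on $[s,t]$ with terminal date $t$ and generator $A+\sigma_i^2z^2/2$. By \eqref{eq:Y1} and Lemma~\ref{lem:mart}, the conditional expectation equals $e^{Y^\chi_s}$.

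Choose increasing finite sets $P_n\subset C$ which contain $0$ and have dense union. Choose nested dyadic partitions of $[0,T]$ with mesh tending to zero. By \eqref{eq:short} and the Cauchy--Schwarz inequality, we can take the $n$-th partition $(t_k)$ so fine that $\E[(X^p_{t_{k+1}}/X^p_{t_k})^\gamma|\cF_{t_k}]<\infty$ a.s.\ for all $p\in P_n$. Let $\cA_n$ be the set of $P_n$-valued strategies that are constant on each $[t_k,t_{k+1})$.

\begin{Lemma}\label{lem:simple}
$\sup_{\pi\in\cA_n}J(\pi)/\gamma\to J^*/\gamma$ as $n\to\infty$.
\end{Lemma}

\noindent{\sc Step 1} (\emph{Bounds for the discretized problem}). Fix $n$ and put $\Gamma_T=1$. Going backwards in $k$, define for $p\in P_n$
\[
\Gamma^p_t=\E\big[(X^p_{t_{k+1}}/X^p_t)^\gamma\,\Gamma_{t_{k+1}}\mid\cF_t\big],\qquad t\in[t_k,t_{k+1}].
\]
Let $p_k$ be an $\cF_{t_k}$-measurable maximizer of $\Gamma^p_{t_k}/\gamma$ over $P_n$. Put $\pi^n=p_k$ and $\Gamma=\Gamma^{p_k}$ on $[t_k,t_{k+1})$. The variables $\Gamma^p_{t_k}$ are finite. For $\gamma>0$ their means are at most $J^*$, since one can hold cash until $t_k$. For $\gamma<0$ we use the choice of the partition and $\Gamma_{t_{k+1}}\le1$, which holds because $0\in P_n$. By backward induction, $\pi^n$ is optimal in $\cA_n$ and $\Gamma_t(X^{\pi^n}_t)^\gamma=\E[(X^{\pi^n}_T)^\gamma|\cF_t]$.

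Call a pair $(\chi,q)$ on $[0,T]$ a \emph{barrier of sign} $\pm$ if
\[
\pm\,c^p\ge0\quad\text{for all }p\in P_n,\qquad\text{where }c^p:=h(\cdot,p,\chi)-q .
\]
A barrier of sign $+$ always exists: apply Lemma~\ref{lem:det}(b) to the generator $\min_{p\in P_n}h_i(t,p_i,z)$.

Fix a barrier and put $\Theta=\Gamma e^{-Y^\chi}$. Let $\Q^p$ be the affine tilt with density $\cE(N^{p,\chi})_T$. By \eqref{eq:key} and Bayes' formula, on $[t_k,t_{k+1}]$,
\begin{equation}\label{eq:tilt}
\Gamma^p_t\exp\Big(-Y^\chi_t+\int_{t_k}^tc^p\cdot V\Big)=\E^{\Q^p}\Big[\exp\Big(\int_{t_k}^{t_{k+1}}c^p\cdot V\Big)\Theta_{t_{k+1}}\,\Big|\,\cF_t\Big]=:\Xi^p_t>0 .
\end{equation}
We claim that $\Theta_{t_k}\in\pm\cI_{t_k}$ for all $k$. This is true for $\Theta_T=1$. If it is true at $t_{k+1}$, the variable inside the expectation in \eqref{eq:tilt} lies in $\pm\cI_{t_{k+1}}$. Proposition~\ref{prop:mono} then gives $\Xi^p_{t_k}\in\pm\cI_{t_k}$. As $\Theta_{t_k}$ is the maximum or the minimum of these finitely many variables, the claim follows. In particular $\Gamma_0$ is a constant, equal to $J(\pi^n)$.

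The proposition also gives $d\Xi^p=\eta^p\cdot dM^{\Q^p}$ with $\pm\eta^p\ge0$. By \eqref{eq:Y1} and \eqref{eq:tilt}, the local martingale part of $\log\Gamma^p$ is $\int(\chi+\eta^p/\Xi^p)\cdot dM$. Pasting the intervals together, $\log\Gamma$ is a continuous semimartingale with local martingale part $\int Z^n\cdot dM$, where
\begin{equation}\label{eq:Zn}
\pm(Z^n-\chi)\ge0 .
\end{equation}
The integrand $Z^n$ is determined by $\Gamma$, so \eqref{eq:Zn} holds for every barrier. The logarithm of the positive continuous martingale $\Gamma(X^{\pi^n})^\gamma$ has local martingale part $N^{\pi^n,Z^n}$. Therefore
\begin{equation}\label{eq:rep}
\E[(X^{\pi^n}_T)^\gamma|\cF_t]=J(\pi^n)\,\cE(N^{\pi^n,Z^n})_t .
\end{equation}

\smallskip
\noindent{\sc Step 2} (\emph{Optimizing sequences converge}). Let $(\pi^n)$ be any sequence in $\cA$ with $J(\pi^n)\to J^*$, and put $\xi_n=X^{\pi^n}_T$. Set $\delta(x,y)=U(\frac{x+y}2)-\frac12(U(x)+U(y))\ge0$. Since $(\xi_n+\xi_k)/2$ is attainable, $\E\delta(\xi_n,\xi_k)\to0$ as $n,k\to\infty$. For every $\varepsilon>0$ there is $c_\varepsilon$ such that
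\[
|x^\gamma-y^\gamma|\le\varepsilon(x^\gamma+y^\gamma)+c_\varepsilon\delta(x,y),\qquad x,y>0 .
\]
To see this, normalize $x^\gamma+y^\gamma=1$ by homogeneity. On this curve $\delta$ is continuous, vanishes only at $x=y$, and has positive limits at both ends. It follows that $\xi_n^\gamma$ converges in $L^1$ to some $\vartheta\ge0$ with $\E\vartheta=J^*$.

We show that $\vartheta>0$ a.s. The variables $\xi_n$ are bounded in probability, because $X^\pi\cE(-\sum_i\int\theta_i\sqrt{V^i}dB^i)$ is a positive local martingale. This settles $\gamma<0$. For $\gamma>0$, apply Fatou's lemma to the attainable variables $(1-\varepsilon)\xi_n+\varepsilon$. It gives $J^*\ge(1-\varepsilon)^\gamma J^*+\varepsilon^\gamma\P(\vartheta=0)$, and letting $\varepsilon\downarrow0$ shows that $\P(\vartheta=0)=0$.

Next, $X_T^{(\pi^n+\pi^k)/2}=\sqrt{\xi_n\xi_k}\,\exp(\|\pi^n-\pi^k\|^2/8)$, and $(\xi_n\xi_k)^{\gamma/2}\to\vartheta$ in $L^1$. Hence
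\[
0\le\E\Big[(\xi_n\xi_k)^{\gamma/2}\,\frac{e^{\gamma\|\pi^n-\pi^k\|^2/8}-1}\gamma\Big]\le\frac{J^*-\E(\xi_n\xi_k)^{\gamma/2}}\gamma\longrightarrow0 ,
\]
and so $\|\pi^n-\pi^k\|\to0$ in probability. Along a subsequence, each $\pi^{n,i}$ converges a.e.\ on $\{V^i>0\}$. Since the coordinate projections of $C$ are closed, these limits can be completed to a point of $C$. Taking the completion of least norm, and $0$ on the exceptional set, defines $\pi^*\in\cA$ with $\|\pi^n-\pi^*\|\to0$ in probability. Then $(X^{\pi^*}_T)^\gamma=\vartheta$, so $\pi^*$ is optimal. Applying this step to a sequence that alternates between two optimizers proves uniqueness.

\smallskip
\noindent{\sc Step 3} (\emph{Proof of (a) and (b)}). By Lemma~\ref{lem:simple}, Step 2 applies to the strategies of Step 1. The martingales \eqref{eq:rep} converge uniformly in probability to $\E[\vartheta|\cF_t]$. This limit is continuous and strictly positive, and it starts at $J^*$. Hence the stochastic logarithms $N^{\pi^n,Z^n}$ converge to its stochastic logarithm, in the sense that the brackets of the differences tend to zero in probability. As $\|\pi^n-\pi^*\|\to0$, there is $Z$ such that
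\[
\sum_i\int_0^T(Z^{n,i}-Z^i)^2\sigma_i^2V^i\,dt\to0\ \text{ in probability},\qquad \E[\vartheta|\cF_t]=J^*\cE(N^{\pi^*,Z})_t .
\]
Lemma~\ref{lem:ver} gives \eqref{eq:proj}. By \eqref{eq:h}, this means that $h(t,\pi^*_t,Z_t)\cdot V_t=H(t,V_t,Z_t)$. Put
\[
Y_t=\log J^*+\int_0^tZ\cdot dM-\int_0^tH(s,V_s,Z_s)\,ds .
\]
By \eqref{eq:basic}, $(X^{\pi^*})^\gamma e^Y=J^*\cE(N^{\pi^*,Z})$. In particular $Y_T=0$, and (a) follows.

Under the conditions in (b), $(\underline\psi,\underline G(\cdot,\underline\psi))$ is a barrier of sign $+$ for every $n$, and $(\overline\psi,\overline G(\cdot,\overline\psi))$ is a barrier of sign $-$ for every $n$. Passing to the limit in \eqref{eq:Zn} proves (b).

\smallskip
\noindent{\sc Step 4} (\emph{Proof of (c) and of the corollary}). Let $C$ be compact and let $(Y',Z')$ solve \eqref{eq:BSDE} with $Z'$ bounded. Select measurably a minimizer $\pi'$ in \eqref{eq:proj}, with $Z'$ in place of $Z$. By \eqref{eq:basic} and Lemma~\ref{lem:mart}, $(X^{\pi'})^\gamma e^{Y'}=e^{Y'_0}\cE(N^{\pi',Z'})$ is a martingale. By Lemma~\ref{lem:ver}, $\pi'$ is optimal and the value is finite. Hence $\pi'=\pi^*$. The martingales $(X^{\pi^*})^\gamma e^{Y'}$ and $(X^{\pi^*})^\gamma e^{Y}$ have the same terminal value, so $Y'=Y$ and $Z'=Z$. Together with (b), this proves (c).

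The finiteness of the value was a conclusion of this last argument, not a hypothesis. Corollary~\ref{cor} therefore follows from it, from Theorem~\ref{thm:finite}(b), and from part (b) above. \qed

\subsection{Proof of Theorem~\ref{thm:closed}}

If (i) holds, the optimizer $\widehat\pi$ for $\widehat C$ belongs to $\cA$ after modification on a null set. All the assertions then follow from the proof of Theorem~\ref{thm:finite}(a). For the converse, let Assumption~\ref{ass:2} hold.

\smallskip
\noindent{\sc Step 1} (\emph{If $t>0$, $w\in\R^d$ and $w\cdot V_t\le0$ a.s., then $w\le0$}). Suppose $w_i>0$ and put $\alpha=w_i/(2|w|)$. Let $\widetilde K\in L^2([0,T])$ solve $\widetilde K=K+K*(D\widetilde K)$. By the Cauchy--Schwarz inequality, $\widetilde K(s)-K(s)\to0$ as $s\downarrow0$. Since $K_i\ge K_i(T)>0$, there is $\varepsilon\in(0,t)$ with $|\widetilde Ke_i-K_ie_i|\le\alpha K_i$ on $(0,\varepsilon]$.

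Consider the affine tilt $\Q$ with $\pi=0$ and $Z=\kappa e_i\one_{[t-\varepsilon,t]}$, where $\kappa>0$. The mean $m^\Q$ of $V$ under $\Q$ solves $m^\Q=g_0+K*(Dm^\Q+ue_i)$, with $u=\kappa\sigma_i^2m^\Q_i\one_{[t-\varepsilon,t]}\ge0$. So $m^\Q-m=\widetilde K*(ue_i)$, and
\[
\big|m^\Q-m-(K_i*u)e_i\big|\le\alpha\,K_i*u\quad\text{on }[0,t].
\]
In particular $m^\Q_i\ge m_i$ there, so $(K_i*u)(t)\to\infty$ as $\kappa\to\infty$. This contradicts
\[
0\ge w\cdot m^\Q(t)\ge w\cdot m(t)+\tfrac12w_i\,(K_i*u)(t).
\]

\noindent{\sc Step 2} (\emph{Conclusion}). Let $\pi$ be as in (ii), so that $J(\pi)<\infty$. Let $\chi$ solve \eqref{eq:RV} with the generator $h(t,\pi(t),z)$, which is bounded below. If $\chi$ exploded at $t_*$, then \eqref{eq:detval}, Jensen's inequality and Lemma~\ref{lem:det}(c) would give
\[
J(\pi)=\E\big[(X^\pi_t)^\gamma e^{Y^\chi_t}\big]\ge\exp\Big(\gamma\,\E\log X^\pi_t+\int_t^Th(s,\pi,\chi)\cdot m\,ds\Big)\longrightarrow\infty\qquad(t\downarrow t_*).
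\]
So $\chi$ exists on $[0,T]$. By \eqref{eq:key}, Lemma~\ref{lem:ver} applies with $Z=\chi$. For a.e.\ $t$, inequality \eqref{eq:foc} thus holds a.s.\ for all $p$ in a countable dense subset of $C$. The coefficients of the $V^i_t$ in it are deterministic. Step 1 therefore gives
\[
(p_i-\pi_i(t))\big(a_i(t,\chi_i(t))-\pi_i(t)\big)\le0\qquad\text{for all $i$ and all }p_i\in C_i .
\]
Hence $\pi_i(t)=\Proj_{C_i}a_i(t,\chi_i(t))$ and $h(\cdot,\pi,\chi)=G(\cdot,\chi)$ a.e. So $\chi$ solves \eqref{eq:Ric}, and $\widehat\pi=\pi\in C$ a.e. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}\label{sec:pfexp}

We have $G^e_i(t,0)\le0$ and $G^e_i(t,z)\ge-\theta_i^2/2-\theta_i\rho_i\sigma_i(t)z$. Lemma~\ref{lem:det}(b) gives the solution $\psi^e$. Put $Y=Y^{\psi^e}$. As in \eqref{eq:key},
\[
e^{-I^p_t+Y_t}=e^{Y_0}\,\cE\Big(\int\psi^e\cdot dM-\sum_i\int p^i\sqrt{V^i}dB^i\Big)_t\exp\int_0^t\big(h^e(s,p,\psi^e)-G^e(s,\psi^e)\big)\cdot V\,ds .
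\]
The last factor is nondecreasing. For bounded $p$, the stochastic exponential is a martingale by Lemma~\ref{lem:mart}, used with exponent $-1$. Taking $p=0$ gives $e^{Y_t}\le\E[e^{Y_T}|\cF_t]=1$. For $p\in\cA_{\rm ui}$, the local submartingale $e^{-I^p+Y}$ is therefore of class (D), and $\E e^{-I^p_T}\ge e^{Y_0}$. For $p=p^*$ the last factor equals $1$, and $\E e^{-I^{p^*}_T}=e^{Y_0}$.

It remains to approximate $p^*$. Let $X^n=X^{p^*/n}$ and $p^n=p^*X^n$. This strategy is $C$-valued because $C$ is a cone. We have $I^{p^n}=n(X^n-1)\ge-n$ and $I^{p^n}_T\to I^{p^*}_T$ a.s. Also $e^{-I^{p^n}_T}\le(X^n_T)^{-n}$.

For the exponent $-n$ and the weights $p^*/n$, the generator \eqref{eq:h} equals $h^e_i(t,p^*_i(t),z)+p_i^*(t)^2/(2n)$. This is a uniformly small perturbation of a generator whose solution is $\psi^e$. By stability and \eqref{eq:detval}, $\E(X^n_T)^{-n}\to e^{Y_0}$. The lemmas of Fatou and Scheff\'e now give $e^{-I^{p^n}_T}\to e^{-I^{p^*}_T}$ in $L^1$. Finally, stop $p^n$ when the bracket of $I^{p^n}$ reaches a high level. This gives strategies in $\cA_{\rm b}$, and the error in $L^1$ is arbitrarily small by bounded convergence. \qed

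\appendix
\section{Supplementary proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:det}}

(a) Choose $\lambda$ so that $F_\lambda(t,z)=F(t,z)+\lambda z$ is nondecreasing in $z$ on a cube containing the ranges of $\chi$ and $\chi'$. This is possible because $D_{ij}\ge0$ for $i\ne j$. By \eqref{eq:shift},
\[
\chi-\chi'\le K^\lambda\star\big(F_\lambda(\cdot,\chi\vee\chi')-F_\lambda(\cdot,\chi')\big).
\]
So $|(\chi-\chi')^+|\le c|K|\star|(\chi-\chi')^+|$, and Gronwall's lemma gives $\chi\le\chi'$.

(b) By (a), the maximal solution lies below $0$ and above the solution of the linear equation with generator $-c+b_i(t)z$. It therefore cannot explode.

(c) Since $q\ge-c$, the conclusion can fail only if $q(\cdot,\chi)\in L^1(t_*,T)$. In that case $|K|\star|q(\cdot,\chi)|\in L^2(t_*,T)$ by Young's inequality. Gronwall's lemma, applied to $|\chi|\le c|K|\star|\chi|+|K|\star|q(\cdot,\chi)|$, gives $\chi\in L^2(t_*,T)$. For $t_*<t\le t_*+\varepsilon$, quadratic growth and the Cauchy--Schwarz inequality yield
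\[
|\chi(t)|\le c_\varepsilon+c\,\|K\|_{L^2(0,T)}\,\|\chi\|_{L^2(t_*,t_*+\varepsilon)}\sup_{[t,t_*+\varepsilon]}|\chi| .
\]
For small $\varepsilon$ the coefficient of the supremum is less than $1/2$. Then $\chi$ is bounded on $(t_*,T]$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:affine}}

For $s\ge t$ we have $V_s=g_t(s)+\int_t^sK(s-u)(DV_u\,du+dM_u)$. Integrate against $f$ and use the stochastic Fubini theorem, which is justified by Lemma~\ref{lem:mart}. This gives $\int_t^Tf\cdot V=Y^\chi_t+\int_t^T\chi\cdot(DV\,du+dM)$, which is \eqref{eq:Y1}.

For \eqref{eq:Y2}, fix a component and drop its index. For $\tau>0$ and $x\ge0$, the identity $(K*L)(x+\tau)=1$ gives
\[
\big(K(\tau+\cdot)*L\big)(x)=1-\int_0^\tau K(\tau-y)\ell(x+y)\,dy .
\]
The right side is the distribution function of the finite positive measure
\[
\mu_\tau(dx)=\beta K(\tau)\,\delta_0(dx)+\Big(\int_0^\tau K(\tau-y)j(x+y)\,dy\Big)dx .
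\]
Convolving with $K$ and differentiating, we get $K(\tau+\cdot)=K*\mu_\tau$ a.e. The stochastic Fubini theorem then gives
\[
g_t(t+\tau)-g_0(t+\tau)=\int_{[0,t]}\big(V_{t-x}-g_0(t-x)\big)\,\mu_\tau(dx).
\]
Multiply by $f(t+\tau)$ and integrate over $\tau\in(0,T-t)$. Since $\int_y^{T-t}K(\tau-y)f(t+\tau)\,d\tau=\chi(t+y)$, we obtain \eqref{eq:Y2}. The integrals converge absolutely because $\int_0^t\int_t^Tj(s-u)\,ds\,du\le\int_0^t\ell<\infty$. Neither argument uses that $D$ is constant, so both apply under an affine tilt. \qed

\subsection{Proof of Lemma~\ref{lem:simple}}

If $\|\pi^n-\pi\|\to0$ in probability, then $X^{\pi^n}\to X^\pi$ uniformly in probability. Every $\pi\in\cA$ is the limit in this sense of the bounded strategies $\pi\one_{|\pi|\le k}$. If $|\pi|\le k$, define $\pi^n\in\cA_n$ on each cell by averaging $\pi$ over the preceding cell and rounding to a nearest point of $P_n$, with the value $0$ on the first cell. Then $|\pi^n|\le2k$ and $\|\pi^n-\pi\|\to0$ a.s. For $\gamma>0$, Fatou's lemma now proves the claim.

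Let $\gamma<0$ and $J(\pi)<\infty$. The process $(1-\varepsilon)X^\pi+\varepsilon\ge\varepsilon$ is generated by some $\pi'\in\cA$, and $J(\pi')\le(1-\varepsilon)^\gamma J(\pi)$. Follow $\pi'\one_{|\pi'|\le k}$ until the resulting process reaches $\varepsilon/2$, and hold cash afterwards. As $k\to\infty$, the corresponding value of $J$ tends to $J(\pi')$ by bounded convergence. So it suffices to approximate $J(\pi)$ when $|\pi|\le k$ and $X^\pi$ is bounded away from zero.

By the Cauchy--Schwarz inequality, there is $A>0$ with the following property. Every strategy $\tilde\pi$ bounded by $2k$ and vanishing after a stopping time $\tau$ satisfies
\begin{equation}\label{eq:CS}
\E(X^{\tilde\pi}_T)^{2\gamma}\le\Big(\E\exp\Big(A\int_0^\tau\sum_iV^i\Big)\Big)^{1/2}.
\end{equation}
Fix a dyadic partition $s_0<\dots<s_N$ whose mesh is at most the $\Delta$ of \eqref{eq:short}. For $l\ge1$, let $\tau_l$ be the first $s_j$ at which the conditional expectation in \eqref{eq:short} for $[s_j,s_{j+1}]$ exceeds $l$, and let $\tau_l=T$ if there is none. Then $\P(\tau_l=T)\to1$, so $J(\pi\one_{[0,\tau_l)})\to J(\pi)$ by bounded convergence.

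By successive conditioning, the right side of \eqref{eq:CS} with $\tau=\tau_l$ is at most $l^{N/2}$. For large $n$, the strategies $\pi^n\one_{[0,\tau_l)}$ belong to $\cA_n$. By \eqref{eq:CS}, their variables $X_T^\gamma$ are uniformly integrable. Hence $J(\pi^n\one_{[0,\tau_l)})\to J(\pi\one_{[0,\tau_l)})$ as $n\to\infty$, which completes the proof. \qed

\end{document}
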